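\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\SR}{\mathsf{StableRank}}
\newcommand{\rank}{\mathsf{rank}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\err}{\mathsf{err}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\avg}{avg}

\title{\textbf{Implicit Bias in ReLU Networks on Nearly Orthogonal Data:\\ Identifying the Limit of Gradient Flow}}
\author{Claude}
\date{Autonomous unpublished manuscript}

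\begin{document}
\maketitle

\begin{abstract}
On nearly orthogonal data, gradient flow takes a two-layer leaky ReLU network with fixed output weights to the max-margin solution, whose rank is at most two. For the ReLU the margin problem has many stationary points, and it has not been known which one training selects. We answer this question at all standard initialization scales. The limit is determined by a finite cascade of activations, driven by the correlations between samples however small they are. For a broad class of data, including generic Gaussian mixtures with arbitrary labels, we solve the cascade in closed form. Each neuron becomes the sum of its class, plus a signed sum of the samples that correlate negatively with that class, with signs inherited from the initialization. If these samples form a fraction $q>0$ of the data, the margin is $(1+q)^{-1/2}$ times the optimum and the rank is proportional to the largest possible. The predictor depends, to leading order, only on the two class means. For centered data with balanced classes, the stable rank tends to $2(1+\text{test error})$. Finally, we show that gradient flow learns a mean-zero XOR problem on which every max-margin network fails, while any fixed nonzero mean makes exponential width necessary.
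\end{abstract}

\section{Introduction}

An overparameterized network can fit its training set in many ways, and the optimizer decides among them. For homogeneous networks, the main tool for studying this choice is the theorem of Lyu and Li \cite{LL20} and Ji and Telgarsky \cite{JT20}: gradient flow converges in direction to a Karush--Kuhn--Tucker (KKT) point of the margin-maximization problem. This identifies the trained network when the KKT point is unique. Frei, Vardi, Bartlett, Srebro and Hu \cite{FVBSH23} proved uniqueness for two-layer leaky ReLU networks on nearly orthogonal data. The limit there maximizes the margin, has rank at most two, and has a linear decision boundary. They asked whether the bias towards low rank extends to other activations, and conjectured that some of their conclusions fail for the ReLU.

The KKT conditions cannot settle this question. For the ReLU and orthonormal inputs, every way of assigning each sample to a nonempty set of neurons of the right sign gives a KKT point. One has to follow the trajectory for infinite time. Nor can one perturb the exactly orthogonal case, where an inactive neuron never becomes active. The weights diverge, so arbitrarily small correlations eventually outweigh the initialization.

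We first show that, on nearly orthogonal inputs of nearly equal norm, gradient flow follows a piecewise linear process that we call the \emph{cascade}. Each sample spreads a unit of weight evenly over the neurons that it activates. This weight moves the remaining pre-activations through the off-diagonal entries of the Gram matrix. A neuron whose pre-activation on a sample of its own class reaches zero becomes active on that sample for good. The final activation pattern determines the limit of gradient flow. Scaling down all the correlations only slows the cascade and leaves its outcome unchanged.

We then solve the cascade when most samples have a clear correlation, positive or negative, with their own class. Let $I_+$ index the positive samples and let $B$ index the samples whose correlation is negative. Up to scale and a vanishing error, every positive neuron converges to
\[
 \sum_{i\in I_+}x_i+\sum_{i\in I_+\cap B}\sign(\ip{w_j(0)}{x_i})\,x_i ,
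\]
and likewise for the negative neurons. The first term carries the predictions on fresh data. The second memorizes the samples in $B$. From this formula we obtain the margin, the stable rank and the predictor, together with a lower bound on the rank. Both margin maximization and the rank-two property fail as soon as $B$ contains a constant fraction of the data.

We close with XOR distributions, where the two descriptions lead to different outcomes. If the class means are nonzero, the closed form applies and the network fails to learn at every subexponential width. If they vanish, or if the width is a suitable exponential, the cascade preserves neurons of both orientations and the test error tends to zero.

\subsection*{Related work}

\paragraph{Implicit bias on nearly orthogonal data.}
After \cite{FVBSH23}, the closest work is that of Kou, Chen and Gu \cite{KCG23}. For gradient descent on ReLU networks they showed that the stable rank is bounded by a constant, that all normalized margins become equal, and that a neuron stays active on the samples of its own class. They computed the stable rank for exactly orthogonal inputs, but did not determine the limit for correlated inputs. Our Lemma~\ref{lem:ratio} adapts their loss ratio and monotonicity arguments to initializations that need not be small. Loss ratio bounds go back to \cite{CL21,FCB22}. That KKT points of ReLU networks need not be optimal was shown in \cite{VSS22}. For the square loss, orthogonal or high-dimensional inputs are studied in \cite{BPF22,LWTM26,TBLEL26}.

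\paragraph{Convergence to class averages.}
ReLU networks collapse to two directions on orthogonally separable data \cite{PL21,MMV24}. For clusters with orthogonal centers, Min and Vidal \cite{MV24} conjectured that neurons learn the average of the centers of their class, and Li, Pan, Lyu and Li \cite{LPLL25} proved such a result for gradient descent from small initialization. In these settings the set $B$ is empty. Our result allows general geometry and general labels.

\paragraph{XOR in high dimension.}
Leaky ReLU networks fail on nearly orthogonal XOR data \cite{FVBSH23}, and near-max-margin networks can fail when the signal is weak \cite{GWWM23}. Xu, Wang, Frei, Vardi and Hu \cite{XWFVH24} proved that gradient descent on ReLU networks succeeds over a finite time window, for clusters of equal weight and a very small initialization. The idea that neurons are oriented by imbalances in their initial activations is theirs. Meng, Zou and Cao \cite{MZC24} treat convolutional networks.

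\section{Preliminaries}

\paragraph{Notations.}
We write $[n]=\{1,\dots,n\}$, $t^+=\max\{t,0\}$, and $\avg$ for the average over a finite set. The standard Gaussian distribution function is $\Phi$. The stable rank is $\SR(W)=\|W\|_F^2/\|W\|_2^2$. The letters $C,c$ and the symbol $O(\cdot)$ stand for absolute constants, which may change between lines. We use the convention $\infty\cdot0=0$.

\paragraph{Data.}
The training set $\{(x_i,y_i)\}_{i=1}^n\subseteq\R^d\times\{\pm1\}$ contains both labels, and $I_b=\{i:y_i=b\}$. Multiplying all inputs by a constant and dividing the initial weights by it only changes the speed of training. We normalize the inputs to have norm close to one, write their Gram matrix as $G=I_n+E$, and measure near-orthogonality by
\[
 \eps:=n\max_{i,k}|E_{ik}|.
\]
In particular $\|E\|_2\le\eps$. Requiring $\eps$ to be a small constant is the assumption of \cite{FVBSH23}, specialized to nearly equal norms.

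\paragraph{Neural networks.}
Let $\phi(t)=t^+$ and $f(x;W)=\sum_{j=1}^m a_j\phi(\ip{w_j}{x})$. The width $m$ is even, and $[m]$ is split into halves $J_+,J_-$, with $a_j=b/\sqrt m$ for $j\in J_b$. Only $W$ is trained. A pair $(j,i)$ is \emph{matched} if $j\in J_{y_i}$, and \emph{active} if $\ip{w_j}{x_i}>0$.

\paragraph{Gradient flow and initialization.}
Let $\widehat L(W)=\frac1n\sum_i\ell(y_if(x_i;W))$, where $\ell$ is the logistic or the exponential loss. Gradient flow means any locally absolutely continuous solution of $dW/dt\in-\partial^\circ\widehat L(W)$, where $\partial^\circ$ is the Clarke subdifferential. Our results hold for every solution. The entries of $W(0)$ are independent $\mathsf N(0,\omega^2)$ variables, and we set
\[
 \beta_{ji}:=\ip{w_j(0)}{x_i}/\omega,\qquad s:=\omega\sqrt m/2,\qquad M(t):=\min_i y_if(x_i;W(t)).
\]
The initialization is \emph{regular} if the following hold:
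\begin{itemize}
\item for each $i$, at least a third of the $j\in J_{y_i}$ have $\beta_{ji}\ge1/10$;
\item $\avg_{j\in J_b}|\beta_{ji}|\le2$ for all $i,b$, and $\avg_{i\in[n]}|\beta_{ji}|\le4$ for all $j$.
\end{itemize}
This has high probability when $\eps$ is small and $C\log n\le m\le e^n$ (Lemma~\ref{lem:init}).

\section{Asymptotic Analysis of the Implicit Bias}

The margin-maximization problem for our networks is
\begin{equation}\label{eq:mm}
 \min_W\|W\|_F^2\quad\text{s.t.}\quad y_if(x_i;W)\ge1\ \text{ for all }i\in[n].
\end{equation}
We denote its value by $\OPT$. We use the following result for the existence of a limiting direction.

\begin{theorem}[\cite{LL20,JT20}]\label{thm:known}
If $\widehat L(W(t_0))<\log(2)/n$ for some $t_0$, then $W(t)/\|W(t)\|_F$ converges to the direction of a KKT point of Problem~\eqref{eq:mm}.
\end{theorem}

The KKT point is selected by the following process, which resembles bootstrap percolation. Suppose that each matched pair has a switching time $u_{ji}\in[0,\infty]$. For $u\ge0$ define
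\begin{equation}\label{eq:cascade}
\begin{gathered}
 \chi_{ji}(u)=\one[u\ge u_{ji}],\qquad p_i(u)=\avg_{j\in J_{y_i}}\chi_{ji}(u),\\
 \Lambda_{ji}(u)=\int_0^u\frac{\chi_{ji}(u')}{p_i(u')}\,du',\qquad
 Y_{ji}(u)=\beta_{ji}+\sum_kE_{ik}\Lambda_{jk}(u),
\end{gathered}
\end{equation}
with $\chi_{ji}=\Lambda_{ji}=0$ for unmatched pairs. The \emph{final pattern} is $\chi(\infty):=\lim_{u\to\infty}\chi(u)$.

The \emph{exact cascade} for $(E,\beta)$ switches each matched pair on at the first time that $Y_{ji}\ge0$. Between switches every $Y_{ji}$ is affine, so the process can be computed in at most $mn/2$ rounds. We also need a version that tolerates small errors.

\begin{definition}\label{def:cascade}
The times $(u_{ji})$ form a \emph{$(\delta_0,\delta_1)$-cascade} for $(E,\beta)$ if $p_i(0)\ge1/3$ for all $i$ and, for every matched pair,
\begin{enumerate}
\item[(a)] $Y_{ji}(u)\le\delta_0+\delta_1u$ for all $u<u_{ji}$;
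\item[(b)] if $u_{ji}<\infty$, then $Y_{ji}(u)\ge-\delta_0-\delta_1u$ for some $u\le u_{ji}$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:cascade}
There are absolute constants $\eps_0,C>0$ such that, if $\eps\le\eps_0$ and the initialization is regular, the following hold.
\begin{enumerate}
\item $M(t)$ increases strictly to infinity, and $W(t)/M(t)$ converges to a KKT point $W^\infty$ of Problem~\eqref{eq:mm}.
\item There is a $(C\eps(1+1/s),\,C\eps^2)$-cascade for $(E,\beta)$ that describes the activations. Namely, for $u\ge0$, at the time when $M=s(700+u)$, a matched pair is active if $u>u_{ji}$ and inactive if $u<u_{ji}$.
\item The neurons of $W^\infty$ are $w_j^\infty=\frac2{\sqrt m}\sum_iA_{ji}x_i$, where
\[
 \Big|A_{ji}-\frac{\chi_{ji}(\infty)}{p_i(\infty)}\Big|\le C\eps\qquad\text{for all }j,i.
\]
\item $\|W^\infty\|_F^2/\OPT=\avg_{i\in[n]}1/p_i(\infty)+O(\eps)$.
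\end{enumerate}
\end{theorem}

The natural scale of the slopes of $Y_{ji}$ is $\eps$, whereas the tolerance grows at rate $\eps^2$. This is why the theorem remains informative for all time. The tolerance $\delta_0$ is small whenever $\eps$ is small and $s\gg\eps$, and there is no upper bound on $s$.

The proof is in Appendix~\ref{app:cascade}. After a short initial phase, all margins stay within a constant of each other. A sample that activates a fraction $p_i$ of its neurons must therefore receive gradient weight proportional to $1/p_i$ in order to keep up. This holds only on average over time. That is enough, because activations are monotone and we can integrate by parts.

For generic inputs the tolerances do not affect the outcome. Call $(E^\circ,\beta^\circ)$ \emph{generic} if no entry of $\beta^\circ$ is zero and its exact cascade has three properties: $p_i(0)\ge1/3$ for all $i$; the positive finite switching times are distinct; and each matched pair that never switches has a nonzero final slope.

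\begin{proposition}\label{prop:stable}
Fix $n,m$ and a generic $(E^\circ,\beta^\circ)$. Suppose that $(E/\lambda,\beta,\delta_0,\delta_1/\lambda)\to(E^\circ,\beta^\circ,0,0)$ along a sequence, for some scalars $\lambda>0$. Then eventually every $(\delta_0,\delta_1)$-cascade for $(E,\beta)$ has the same final pattern as the exact cascade for $(E^\circ,\beta^\circ)$.
\end{proposition}

We prove this in Appendix~\ref{app:stable}, where we also check that distinctness holds for almost every $\beta^\circ$. Thus, for $G=I_n+\lambda E^\circ$ with $\lambda\downarrow0$ and $s$ fixed, the exact cascade computes the limit of gradient flow. At $\lambda=0$ no pair ever switches, so the implicit bias is in general discontinuous at orthogonal data.

\section{The Implicit Bias in Closed Form}

We now solve the cascade for large $n$ and $m$. We allow the correlations to consist of a structured part with small entries and a noise part with small spectral norm.

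\begin{condition}\label{cond}
There are $\nu>0$, $\kappa,\eta\in(0,1]$ and a decomposition $E=K+Z$ such that
\[
 \max_{i,k}|K_{ik}|\le\nu/n,\qquad \|Z\|_2\le\eta^{3/2}\nu/\log n,
\]
and the sums $F_i:=\sum_{k\in I_{y_i}}K_{ik}$ satisfy $|F_i|\ge\kappa\nu$ for all but at most $\eta n$ indices $i$.
\end{condition}

The simplest case is $K=E$ and $\nu=\eps$. For unit inputs, $F_i$ is then the inner product of $x_i$ with the sum of the other samples in its class. We call the samples in $B:=\{i:F_i\le0\}$ \emph{misaligned}, and set $q:=|B|/n$.

\begin{theorem}\label{thm:closed}
There is an absolute constant $C$ with the following property. Suppose that Condition~\ref{cond} holds, that
\[
 \eps(1+1/s)\le\eta,\qquad \eps^2\le\eta\nu,\qquad \log(nm)\le\eta^2n,\qquad \log n\le\eta^2m,
\]
and that $\Delta:=e^{C/\kappa}\eta\le1$. Then, with probability at least $1-1/n$ over the initialization, Theorem~\ref{thm:cascade} applies and the following hold.
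\begin{enumerate}
\item For all $b$, $j\in J_b$ and $u\in[0,\infty]$, we have $\chi_{ji}(u)=\one[\beta_{ji}+uF_i^+>0]$ for all but at most $\Delta n$ indices $i\in I_b$.
\item For all $b$ and $j\in J_b$,
\[
 \Big\|\frac{\sqrt m}2w_j^\infty-\sum_{i\in I_b}x_i-\sum_{i\in I_b\cap B}\sign(\beta_{ji})\,x_i\Big\|^2\le\Delta n.
\]
\item $\big|\,\|W^\infty\|_F^2/\OPT-(1+q)\big|\le\Delta$.
\item $\big|\SR(W^\infty)-(1+q)\,n/\max_b|I_b|\big|\le\sqrt\Delta$.
\item $\rank(W^\infty)\ge(q-\Delta)\min\{m,n\}/C-2$.
\end{enumerate}
\end{theorem}

By item 3, the normalized margin is about $(1+q)^{-1/2}$ times the optimum. Items 3 and 5 show that two conclusions of \cite{FVBSH23}, global optimality and rank at most two, fail for the ReLU whenever $q$ is bounded away from zero and $\Delta$ is small. The stable rank does remain small. By item 2, the network retains the signs of its initial pre-activations on the misaligned samples, and forgets the rest of its initialization to leading order.

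Item 1 also shows how late the limit is reached. A sample with $F_i>0$ activates an initially inactive neuron at $u\approx|\beta_{ji}|/F_i$. Margins grow like $\log t$, so these events occur when $\log t$ is of order $s/\nu$. Until then the data behave as if they were exactly orthogonal.

The proof is in Appendix~\ref{app:closed}. Since $\avg_j\chi_{ji}/p_i=1$, the average neuron pushes $Y_{ji}$ at a constant speed, approximately $F_i$. The difficulty is that a neuron which deviates from the average activates different samples, and this can increase its deviation. We show that the strength of this feedback decays exponentially in $\kappa\nu u$, so the total amplification over infinite time is at most $e^{C/\kappa}$. A maximal inequality controls the noise part at all times simultaneously.

\section{Implications of the Implicit Bias}

Consider independent samples of the form
\begin{equation}\label{eq:model}
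 x=z+\xi,\qquad \|z\|\le R,\qquad \xi\sim\mathsf N(0,I_d)\text{ independent of }(z,y).
\end{equation}
The law of $(z,y)$ is arbitrary, gives positive probability to both labels, and may depend on $n$. The labels may be noisy or nonlinear in $z$. In this section the inputs are not rescaled, and we assume $\omega\sqrt{md}\ge1$. This includes the usual scales $\omega^2=2/d$ and $\omega^2=2/(m+d)$. Define
\[
 \bar z_b:=\E[z\one[y=b]],\qquad q_*:=\P(\ip z{\bar z_y}<0),\qquad \err(W):=\P(yf(x;W)\le0).
\]

\begin{corollary}\label{cor:latent}
Suppose that $|\ip z{\bar z_y}|\ge\kappa_0R^2$ almost surely, for a fixed $\kappa_0>0$. Let $n\to\infty$ with
\[
 nR^2=o(d),\qquad n\log n+\sqrt{d/n}\,\log(nm)=o(R^2),\qquad \log n=o(m),\qquad \log m=o(n).
\]
Then the following hold, where the $o(\cdot)$ terms are in probability.
\begin{enumerate}
\item For a fresh sample, $\frac dnf(x;W^\infty)=\phi(\ip{\bar z_+}z)-\phi(\ip{\bar z_-}z)+o(R^2)$.
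\item $\|W^\infty\|_F^2/\OPT=1+q_*+o(1)$, and $\SR(W^\infty)=(1+q_*)/\max_b\P(y=b)+o(1)$.
\item $\err(W^\infty)\ge q_*-o(1)$. If $\E z=0$, then $\err(W^\infty)=q_*+o(1)$.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:latent}. For a finite mixture with fixed weights and label probabilities, the first hypothesis holds for almost every fixed configuration of the centers, scaled by $R$. However complicated the labeling of such a mixture is, the leading term of the predictor uses only the two vectors $\bar z_\pm$.

For centered data with balanced classes we obtain
\begin{equation}\label{eq:law}
 \SR(W^\infty)=2\big(1+\err(W^\infty)\big)+o(1).
\end{equation}
The training error is zero, so the generalization gap can be read off the weight matrix. In their CIFAR-10 experiment, Frei et al.\ \cite{FVBSH23} saw the stable rank of a ReLU network rise when training and test accuracy separated. That dataset is outside our assumptions, but \eqref{eq:law} gives a setting where the link between the two quantities is exact. For example, take two equally likely clusters $\pm\mu$ whose labels are flipped with a fixed probability $\rho<1/2$. The test error tends to $\rho$, the stable rank to $2(1+\rho)$, and the ratio of the margin to the optimum to $(1+\rho)^{-1/2}$.

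For XOR clusters $\pm\mu_+,\pm\mu_-$, with $\mu_+\perp\mu_-$ of norm $R$, the corollary applies as soon as opposite clusters have unequal weights. With weights $0.26$ and $0.24$ in each class, the limiting test error is at least $0.48$. This holds throughout the range of $n,d,R$ in which \cite{XWFVH24} prove success for equal weights, although their algorithm and initialization differ from ours.

The next theorem compares success and failure for the same algorithm. It shows that neither the gap hypothesis nor the bound $\log m=o(n)$ can be removed from Corollary~\ref{cor:latent}. We give the clusters a continuous amplitude in order to exclude ties in the cascade.

\begin{theorem}\label{thm:xor}
In \eqref{eq:model}, let $y$ be uniform and $z=\zeta\mu_y$, where $\mu_+\perp\mu_-$ have norm $d^{1/3}$. Let $\zeta$ be independent of $y$, with a fixed density supported on $[-1,-\frac12]\cup[\frac12,1]$, and assume $\pi:=\min\{\P(\zeta>0),\P(\zeta<0)\}>0$. Fix $\vartheta\in(\frac{1-\pi}2,\frac12)$, and let $m=m(n)$. As first $d\to\infty$ and then $n\to\infty$, the following hold in probability.
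\begin{enumerate}
\item If $\E\zeta\ne0$, $\log n=o(m)$ and $\log m=o(n)$, then $\err(W^\infty)\to\P(\zeta\,\E\zeta<0)\ge\pi$.
\item If $\E\zeta=0$ and $n^2\le m\le2^{\vartheta n}$, then $\err(W^\infty)\to0$.
\item If $m=2\lceil2^{\vartheta n}\rceil$, then $\err(W^\infty)\to0$ for any value of $\E\zeta$.
\item At any width, every global optimum of Problem~\eqref{eq:mm} has error at least $\pi-o(1)$.
\end{enumerate}
\end{theorem}

In items 2 and 3, gradient flow generalizes where exact margin maximization does not. The proof, in Appendix~\ref{app:xor}, finds a measure of disagreement between neurons that never decreases along the cascade.

\section{Conclusion}

We described the limit of gradient flow for two-layer ReLU networks on nearly orthogonal data by a finite cascade, and solved the cascade when class means dominate the correlations. The limit consists of two class sums and a high-rank component that stores the misaligned samples.

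Several cases remain open. Isotropic Gaussian inputs in high dimension are covered by Theorem~\ref{thm:cascade} but not by Condition~\ref{cond}, and we have no closed form for them. The same is true of latent distributions with substantial mass near the hyperplanes $\bar z_b^\perp$. Items 2--4 of Theorem~\ref{thm:xor} do not quantify how large $d$ must be. We have also not treated trained output weights, or initializations with $s=O(\eps)$, for which pairs can switch before the margins become large.

\appendix

\section{Proof of Theorem~\ref{thm:cascade}}\label{app:cascade}

Put $v_j=\frac{\sqrt m}2w_j$ and $h_{ji}=\ip{v_j}{x_i}$. Let $e_{ji}=1$ for matched pairs and $e_{ji}=-1$ otherwise. The margin of sample $i$ is
\[
 M_i=\avg_{j\in J_{y_i}}\phi(h_{ji})-\avg_{j\in J_{-y_i}}\phi(h_{ji}),
\]
and $M=\min_iM_i$. Define a new time $\tau$ by $\tau(0)=0$ and $d\tau/dt=|\ell'(M)|/(2n)$. Dots denote derivatives in $\tau$, and differential relations hold almost everywhere. Let $r_i=\ell'(M_i)/\ell'(M)\in(0,1]$. By the chain rule for the Clarke subdifferential,
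\[
 v_j=v_j(0)+\sum_ie_{ji}c_{ji}x_i,\qquad c_{ji}(0)=0,\qquad \dot c_{ji}=r_i\sigma_{ji}.
\]
Here $\sigma_{ji}\in[0,1]$ equals $1$ if $h_{ji}>0$ and $0$ if $h_{ji}<0$. The coefficients are unique because $G$ is invertible. Hence
\begin{equation}\label{eq:h}
 h_{ji}=s\beta_{ji}+e_{ji}c_{ji}+T_{ji},\qquad T_{ji}:=\sum_kE_{ik}e_{jk}c_{jk},\qquad |\dot T_{ji}|\le\eps.
\end{equation}
We have $\tau\to\infty$ as $t\to\infty$. Otherwise the weights would stay bounded, and $d\tau/dt$ would be bounded away from zero.

Call a matched pair a \emph{core} pair if $\beta_{ji}\ge1/10$.

\begin{lemma}\label{lem:ratio}
Core pairs are always active, and $1/4\le\dot M\le3$. The time $\tau_0$ at which $M=700s$ is at most $2808s$. For $\tau\ge\tau_0$ we have $\max_iM_i-M\le4$, and a matched pair that is active stays active.
\end{lemma}

\begin{proof}
Let $\tau_1\le\infty$ be the first time at which a core pair is inactive. By \eqref{eq:h}, core pairs satisfy $h_{ji}\ge s/10-\eps\tau$. So $\tau_1>2808s$ if $\eps_0$ is small. The derivative of $\phi(h_{ji})$ is $\one[h_{ji}>0]\dot h_{ji}$, and therefore
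\[
 r_i/3-2\eps\le\dot M_i\le2r_i+2\eps\qquad\text{on }[0,\tau_1).
\]
A sample of minimal margin has $r_i=1$, which gives $1/4\le\dot M\le3$. Regularity gives $|M_i(0)|\le2s$, so $216s\le\tau_0\le2808s$. It also follows that all margins lie in $[0,26s]$ at time $8s$.

Both losses satisfy $e^{-a}/2\le|\ell'(a)|\le e^{-a}$ for $a\ge0$. Suppose that $\tau\ge8s$ and $\max_iM_i-M\ge4$. Then a sample of maximal margin has $r_i\le2e^{-4}$ and $\dot M_i\le1/8$, so $\max_iM_i-M$ decreases at rate at least $1/8$. Consequently it is at most $4$ on $[216s,\tau_1)$. On this interval $r_i\ge e^{-4}/2$ for all $i$, and every active matched pair has $\dot h_{ji}\ge e^{-4}/2-\eps>0$. Such a pair stays active, and $\tau_1=\infty$.
\end{proof}

For $\tau\ge\tau_0$ put $u=M/s-700$. This is an increasing change of time with $\tau\le Cs(1+u)$. For a matched pair let $\tau_{ji}=\inf\{\tau\ge\tau_0:h_{ji}(\tau)>0\}$, and let $u_{ji}$ be the corresponding value of $u$. Define $\chi,p,\Lambda,Y$ by \eqref{eq:cascade}. By Lemma~\ref{lem:ratio}, these times describe the activations as item 2 requires, and $p_i(0)\ge1/3$.

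\begin{lemma}\label{lem:coef}
For all $u\ge0$,
\[
 |c_{ji}/s-\Lambda_{ji}(u)|\le
 \begin{cases}C(1+1/s+\eps u)&\text{if $(j,i)$ is matched},\\ |\beta_{ji}|+C\eps(1+u)&\text{otherwise.}\end{cases}
\]
\end{lemma}

\begin{proof}
An unmatched coefficient grows only when $h_{ji}\ge0$, which by \eqref{eq:h} requires $c_{ji}\le s|\beta_{ji}|+\eps\tau$. This bound is nondecreasing in $\tau$, so it always holds.

Consider a matched pair. At almost every time in $[\tau_0,\tau_{ji})$, either $h_{ji}<0$ and $\dot c_{ji}=0$, or $h_{ji}=\dot h_{ji}=0$ and $\dot c_{ji}\le\eps$. After $\tau_{ji}$ we have $\dot c_{ji}=r_i$. Define $P_i(\tau)=\int_{\tau_0}^\tau r_ip_i\,d\tau'$. Since $c_{ji}(\tau_0)\le Cs$,
\begin{equation}\label{eq:cP}
 c_{ji}(\tau)=\int_{\tau_0}^\tau\frac{\chi_{ji}}{p_i}\,dP_i+O(s+\eps\tau).
\end{equation}
Averaging over $j\in J_{y_i}$ gives $\avg_jc_{ji}=P_i+O(s+\eps\tau)$.

By \eqref{eq:h}, $\phi(h_{ji})$ is within $s|\beta_{ji}|+\eps\tau$ of $c_{ji}$ for matched pairs, and within the same distance of $0$ for unmatched pairs. Regularity therefore gives $M_i=P_i+O(s+\eps\tau)$. Lemma~\ref{lem:ratio} gives $M_i=su+O(1+s)$. Hence
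\[
 P_i-su=O(1+s+\eps su).
\]
The function $\chi_{ji}/p_i$ is zero until $u_{ji}$, and afterwards is nonincreasing with values in $[1,3]$. Its supremum and total variation are thus bounded by constants. Integrating by parts, we may replace $dP_i$ by $s\,du$ in \eqref{eq:cP} at a cost of $O(1+s+\eps su)$.
\end{proof}

\begin{lemma}\label{lem:opt}
$2n/(1+\eps)\le\OPT\le2n/(1-\eps)$.
\end{lemma}

\begin{proof}
A feasible network has $\avg_{j\in J_{y_i}}\phi(h_{ji})\ge1$, and so $\sum_jh_{ji}^2\ge m/2$ for each $i$. The lower bound follows from $\sum_ih_{ji}^2\le(1+\eps)\|v_j\|^2$ and $\|W\|_F^2=\frac4m\sum_j\|v_j\|^2$. For the upper bound, take each $v_j$ in the span of the inputs, with $h_{ji}=1$ on matched pairs and $h_{ji}=0$ on the others.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cascade}]
By Lemma~\ref{lem:ratio}, $M\to\infty$, so Theorem~\ref{thm:known} applies. A KKT point is nonzero, so it has a tight constraint and its minimal margin is one. Homogeneity now gives item 1.

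Lemma~\ref{lem:coef}, the bound $|E_{ik}|\le\eps/n$ and regularity give
\[
 |\beta_{ji}+T_{ji}/s-Y_{ji}(u)|\le C\eps(1+1/s)+C\eps^2u.
\]
If $u<u_{ji}$, then $s\beta_{ji}+T_{ji}\le h_{ji}\le0$. This proves (a) of Definition~\ref{def:cascade}. If $u_{ji}<\infty$, let $\tau'\in[0,\tau_{ji}]$ be the first time at which $h_{ji}\ge0$. Then $c_{ji}(\tau')=0$, so $s\beta_{ji}+T_{ji}(\tau')\ge0$. If $\tau'\ge\tau_0$, this is (b). If $\tau'<\tau_0$, it gives $Y_{ji}(0)=\beta_{ji}\ge-2808\eps$, which is again (b). This proves item 2.

Item 3 follows from Lemma~\ref{lem:coef} on dividing $c_{ji}$ by $M=s(700+u)$ and letting $u\to\infty$. Finally, $\sum_j\chi_{ji}(\infty)/p_i(\infty)^2=m/(2p_i(\infty))$. Item 3 then gives $\|W^\infty\|_F^2=2\sum_i1/p_i(\infty)+O(\eps n)$, and Lemma~\ref{lem:opt} gives item 4.
\end{proof}

\section{Proof of Proposition~\ref{prop:stable}}\label{app:stable}

Rescaling $u$, we may assume that $\lambda=1$.

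We first show that the exact cascade is the only $(0,0)$-cascade for $(E^\circ,\beta^\circ)$. By (a) and (b), any such cascade switches on at time zero exactly the matched pairs with $\beta^\circ_{ji}>0$. Suppose that it agrees with the exact cascade up to and including some switching time. The pairs that are still off have had $Y_{ji}<0$ throughout. By (b), none switches before one of them reaches zero, so the two processes agree until the next exact switching time $u'$, if there is one. At $u'$ exactly one pair reaches zero, and it has positive slope. The others stay off in a neighborhood of $u'$. If this pair did not switch at $u'$, its $Y_{ji}$ would become positive while it was still off, contradicting (a). The claim follows by induction.

Now suppose that the proposition fails along a subsequence. Pass to a further subsequence on which all switching times converge in $[0,\infty]$. The functions $Y_{ji}$ then converge locally uniformly. The limiting times form a $(0,0)$-cascade, so they are the exact times.

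Thus every pair that switches in the exact cascade eventually switches in the approximate ones. Since the final patterns differ, some other pair also switches. Let $u_*$ be the first time at which this happens. On $[0,u_*]$, the approximate and exact patterns agree outside a set of times of measure $o(1)$. The corresponding functions $Y_{ji}$ therefore differ by $o(1)(1+u)$, uniformly on this interval. In the exact cascade, a pair that never switches has $Y_{ji}<0$ and a strictly negative final slope. So $Y_{ji}(u)\le-c_*(1+u)$ for some $c_*>0$ depending on $(E^\circ,\beta^\circ)$. This contradicts (b) for the pair that switches at $u_*$. \qed

\paragraph{Distinct switching times.}
Fix $E^\circ$ and all entries of $\beta^\circ$ except $\beta^\circ_{ji}<0$. The exact cascade with $(j,i)$ held off does not depend on this entry, and it agrees with the true one until $(j,i)$ switches. It has finitely many switching times. So only finitely many values of $\beta^\circ_{ji}$ make $(j,i)$ switch together with another pair. By Fubini's theorem, ties occur only on a Lebesgue null set.

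\section{Proof of Theorem~\ref{thm:closed}}\label{app:closed}

We first replace $\beta$ by a matrix of independent Gaussians and record its concentration properties. We then bound the noise part, compare the cascade with the claimed pattern, and compute the limit. Since $\Delta\le1$ and $\kappa\le1$, we may assume that $\eta$ is smaller than any given absolute constant. In particular, $n$ and $m$ are large and $m\le e^n$.

\subsection{Concentration of the initialization}

\begin{lemma}\label{lem:init}
Let $\eps\le\eps_0$ and $m\le e^n$, and put $g_j=G^{-1/2}\beta_j$, where $\beta_j=(\beta_{ji})_{i\in[n]}$. The variables $g_{ji}$ are independent standard Gaussians. With probability at least $1-Cne^{-cm}-Ce^{-n}$, the initialization is regular and $\max_{j,i}|\beta_{ji}-g_{ji}|\le3\eps$.
\end{lemma}

\begin{proof}
The vectors $\beta_j$ are independent with law $\mathsf N(0,G)$. The two conditions on averages over $j$ follow from sub-Gaussian tail bounds, since $\P(\beta_{ji}\ge1/10)>0.45$ and $\E|\beta_{ji}|<1$. The condition on averages over $i$ follows from $\P(\|g_j\|>3\sqrt n)\le e^{-2n}$. Finally, $(G^{1/2}-I_n)^2\preceq E^2$, so $\beta_{ji}-g_{ji}$ is a centered Gaussian of variance at most $\eps^2/n$. A union bound completes the proof.
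\end{proof}

For matched pairs define
\[
 \chi^*_{ji}(u)=\one[g_{ji}+uF_i^+>0],\qquad p_i^*(u)=\E\chi^*_{ji}(u)=\Phi(uF_i^+)\ge\tfrac12.
\]

\begin{lemma}\label{lem:conc}
With probability at least $1-n^{-2}$, the following hold for all $b$, $j\in J_b$, $i\in I_b$ and $u\ge0$.
\begin{enumerate}
\item Let $I'$ be either $I_b$ or $\{k\in I_b:F_k\ge\kappa\nu\}$. For all $a\ge0$, the number of $k\in I'$ with $|g_{jk}+uF_k^+|\le a$ is within $C\eta n$ of its expectation.
\item $\big|\avg_{j'\in J_b}\chi^*_{j'i}(u)-p_i^*(u)\big|\le C\eta$.
\item $\big|\sum_{k\in I_b}K_{ik}\chi^*_{jk}(u)/p_k^*(u)-F_i\big|\le C\eta\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Strips in the plane have bounded VC dimension. Apply the VC inequality to the points $(g_{jk},F_k^+)$; its proof by symmetrization needs only their independence. With a union bound over $j$, the deviation in item 1 is at most $C\sqrt{n\log(nm)}\le C\eta n$. Item 2 follows from the Dvoretzky--Kiefer--Wolfowitz inequality and $\log n\le\eta^2m$.

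For item 3, choose at most $n+1$ grid points in $[0,\infty]$, including both endpoints, such that $\sum_kp_k^*$ increases by at most one between neighbors. At a grid point the sum in item 3 has mean $F_i$ and independent terms bounded by $2\nu/n$. Hoeffding's inequality proves the claim on the grid, for all $j$ and $i$. It also shows that, for each $j$, at most $1+C\eta n$ of the monotone indicators $\chi^*_{jk}$ change between neighbors. The functions $1/p_k^*$ change there by at most $4$ in total. The claim therefore extends to all $u$.
\end{proof}

\subsection{A maximal inequality for the noise}

The next lemma is the classical dyadic argument of Rademacher and Menshov.

\begin{lemma}\label{lem:max}
If $a(u)\in[0,1]^n$ is coordinatewise nondecreasing in $u$, then
\[
 \Big(\sum_i\sup_u\,(Za(u))_i^2\Big)^{1/2}\le C\sqrt n\,\|Z\|_2\log n.
\]
\end{lemma}

\begin{proof}
Write $a_k(u)=\int_0^1\one[a_k(u)>t]\,dt$. By Minkowski's inequality it suffices to treat paths in $\{0,1\}^n$. The values of such a path are indicators of prefixes of one ordering of $[n]$. Each prefix is a disjoint union of dyadic blocks, with at most one block from each of $O(\log n)$ levels. The blocks $S$ of a single level satisfy
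\[
 \sum_i\max_S(Z\one_S)_i^2\le\sum_S\|Z\one_S\|^2\le n\|Z\|_2^2.
\]
Take square roots and sum over the levels.
\end{proof}

Fix a neuron $j$. The identity $\chi_{jk}/p_k=3\chi_{jk}-\chi_{jk}(3-1/p_k)$ writes $\chi_{jk}/p_k$ as a difference of nondecreasing functions with values in $[0,3]$. By Lemma~\ref{lem:max} and Condition~\ref{cond},
\[
 \sum_i\sup_u\Big(\sum_kZ_{ik}\frac{\chi_{jk}(u)}{p_k(u)}\Big)^2\le C\eta^3\nu^2n.
\]
Markov's inequality and integration in $u$ show that all but $C\eta n$ indices $i$ satisfy
\begin{equation}\label{eq:noise}
 \Big|\sum_kZ_{ik}\Lambda_{jk}(u)\Big|\le\eta\nu u\qquad\text{for all }u\ge0.
\end{equation}
Call $i$ \emph{typical for $j$} if \eqref{eq:noise} holds and $|F_i|\ge\kappa\nu$. Each neuron has at most $C\eta n$ atypical indices.

\subsection{Stability of the activation pattern}

We work on the events of Lemmas~\ref{lem:init} and~\ref{lem:conc}. Fix $b$ and define
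\[
 D(u)=\max_{j\in J_b}\frac1n\sum_{i\in I_b}|\chi_{ji}(u)-\chi^*_{ji}(u)|.
\]

\begin{lemma}\label{lem:gronwall}
There is an absolute constant $C_0$ such that, if the constant in Theorem~\ref{thm:closed} is large enough, then $D(u)\le\Delta_0:=e^{C_0/\kappa}\eta$ for all $u\in[0,\infty]$.
\end{lemma}

\begin{proof}
Item 2 of Lemma~\ref{lem:conc} gives $\frac1n\sum_{i\in I_b}|p_i-p_i^*|\le D+C\eta$. Since $p_i,p_i^*\ge1/3$, every $j\in J_b$ satisfies
\begin{equation}\label{eq:rates}
 \frac1n\sum_{i\in I_b}\Big|\frac{\chi_{ji}(u)}{p_i(u)}-\frac{\chi^*_{ji}(u)}{p_i^*(u)}\Big|\le C(D(u)+\eta).
\end{equation}
The tolerances in Theorem~\ref{thm:cascade} satisfy $\delta_0\le C\eta$ and $\delta_1\le C\eta\nu$. Combine \eqref{eq:rates} with $|K_{ik}|\le\nu/n$, item 3 of Lemma~\ref{lem:conc}, \eqref{eq:noise} and Lemma~\ref{lem:init}. For $i\in I_b$ typical for $j$, we obtain
\begin{equation}\label{eq:H}
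 |Y_{ji}(u)-g_{ji}-uF_i|+\delta_0+\delta_1u\le H(u):=C_1\Big(\eta+\nu\int_0^u(\eta+D(u'))\,du'\Big),
\end{equation}
where $C_1$ is an absolute constant. The function $H$ is continuous and increasing.

Let $u_*>0$ be the first time at which $H(u)=2C_1\eta+\kappa\nu u/2$, or $\infty$ if there is none. Fix $u<u_*$ and a typical index $i$ with $\chi_{ji}(u)\ne\chi^*_{ji}(u)$. There are two cases.

\textbf{Case 1: $F_i\le-\kappa\nu$.}
Here $\chi^*_{ji}=\one[g_{ji}>0]$ at all times. If $g_{ji}>2C_1\eta$, then \eqref{eq:H} and (a) force $u_{ji}=0$. If $g_{ji}<-2C_1\eta$, then $g_{ji}+u'F_i+H(u')<0$ for all $u'\le u$, and (b) forces $u_{ji}>u$. Neither is compatible with a disagreement, so $|g_{ji}|\le2C_1\eta$. By item 1 of Lemma~\ref{lem:conc}, there are at most $C\eta n$ such indices.

\textbf{Case 2: $F_i\ge\kappa\nu$.}
If $g_{ji}+uF_i>H(u)$, then (a) forces $u_{ji}\le u$. If $g_{ji}+uF_i<-H(u)$, then $g_{ji}+u'F_i+H(u')<0$ for all $u'\le u$ by monotonicity, and (b) forces $u_{ji}>u$. So $|g_{ji}+uF_i|\le H(u)$. This confines $g_{ji}$ to an interval of length $2H(u)$ lying to the left of $1-\kappa\nu u/2$. On that interval the Gaussian density is at most $Ce^{-\kappa\nu u/2}$. By item 1 of Lemma~\ref{lem:conc}, there are at most $Cn(\eta+e^{-\kappa\nu u/2}H(u))$ such indices.

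Adding the atypical indices, we conclude that on $[0,u_*)$,
\begin{equation}\label{eq:D}
 D(u)\le C\big(\eta+e^{-\kappa\nu u/2}H(u)\big),\qquad
 \frac{dH}{du}\le C\nu\big(\eta+e^{-\kappa\nu u/2}H(u)\big).
\end{equation}
Since $\int_0^\infty\nu e^{-\kappa\nu u/2}\,du=2/\kappa$, Gr\"onwall's inequality gives $H(u)\le Ce^{C/\kappa}\eta(1+\nu u)$. Substitute this into \eqref{eq:D} and use $(1+t)e^{-\kappa t/2}\le2/\kappa$. This yields $D\le e^{C_0/\kappa}\eta$ on $[0,u_*)$, for an absolute constant $C_0$.

If the constant in Theorem~\ref{thm:closed} is large enough, then $\Delta\le1$ implies $C_1(\eta+\Delta_0)\le\kappa/4$. Hence $H(u)\le C_1\eta+\kappa\nu u/4$ on $[0,u_*)$, and continuity rules out $u_*<\infty$. The case $u=\infty$ follows by taking a limit.
\end{proof}

\subsection{The limiting network}

Replacing $g_{ji}$ by $\beta_{ji}$ changes $\chi^*_{ji}(u)$ only if $|g_{ji}+uF_i^+|\le3\eps$. By Lemma~\ref{lem:conc}, this affects at most $C\eta n$ indices for each $j$ and $u$. Together with Lemma~\ref{lem:gronwall}, this proves item 1. Here and below, constant multiples of $\Delta_0$ are absorbed into $\Delta$.

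Let $A^0\in\R^{m\times n}$ be the indicator matrix of the matched pairs, and let $A^1_{ji}=A^0_{ji}\one[i\in B]\sign(g_{ji})$. For matched pairs, $\chi^*_{ji}(\infty)/p_i^*(\infty)=A^0_{ji}+A^1_{ji}$. By \eqref{eq:rates} and item 3 of Theorem~\ref{thm:cascade},
\begin{equation}\label{eq:A}
 A=A^0+A^1+A^2,\qquad \max_{j,i}|A^2_{ji}|\le C,\qquad \max_j\sum_i|A^2_{ji}|\le C\Delta_0n.
\end{equation}
Since $\|G\|_2\le2$, item 2 follows after replacing $g$ by $\beta$ as above.

The singular values of $\frac{\sqrt m}2W^\infty$ and of $A$ agree up to factors in $[\sqrt{1-\eps},\sqrt{1+\eps}]$, so it suffices to study $A$. By \eqref{eq:A} and item 2 of Lemma~\ref{lem:conc},
\[
 \|A\|_F^2=\tfrac{mn}2\big(1+q+O(\Delta_0)\big).
\]
With Lemma~\ref{lem:opt}, this is item 3.

The entries of $A^1$ are independent, centered and bounded by one. So $\|A^1\|_2\le C(\sqrt m+\sqrt n)\le C\eta\sqrt{mn}$ with probability at least $1-2e^{-n}$ \cite[Theorem~4.4.5]{Ver18}. Also $\|A^0\|_2^2=\frac m2\max_b|I_b|\ge mn/4$ and $\|A^2\|_F^2\le C\Delta_0mn$. Item 4 follows.

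Finally, let $\Pi$ be the orthogonal projection onto the span of the columns of $A$ and $A^0$. Its rank is at most $\rank(A)+2$, and $(I_m-\Pi)A^1=-(I_m-\Pi)A^2$. Therefore
\[
 \tfrac12qmn=\|A^1\|_F^2\le(\rank(A)+2)\|A^1\|_2^2+\|A^2\|_F^2\le C(\rank(A)+2)(m+n)+C\Delta_0mn.
\]
This proves item 5. The failure probabilities sum to at most $1/n$. \qed

\section{Proof of Corollary~\ref{cor:latent}}\label{app:latent}

We apply Theorem~\ref{thm:closed} to the inputs $x_i/\sqrt d$ and the weights $\sqrt d\,w_j$, for which $s=\omega\sqrt{md}/2\ge1/2$. All estimates below hold with probability $1-o(1)$.

Take $K_{ik}=\ip{z_i}{z_k}/d$ and $\nu=nR^2/d=o(1)$. Gaussian tail bounds give $\eps\le C(\nu+n\sqrt{\log(n)/d})$. Thus $\eps^2/\nu\le C(\nu+n\log(n)/R^2)=o(1)$, and in particular $\eps=o(1)$.

Let $U$ and $\Xi$ be the matrices with rows $z_i$ and $\xi_i$. Then
\[
 dZ=(\Xi\Xi^\top-dI_n)+U\Xi^\top+\Xi U^\top.
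\]
The first term has norm at most $C\sqrt{nd}$ \cite[Theorem~4.6.1]{Ver18}. The restriction of $\Xi$ to the row space of $U$ has norm at most $C\sqrt n$, so $\|U\Xi^\top\|_2\le CnR\le C\sqrt{nd}$. Hence $\|Z\|_2\le C\sqrt{n/d}=o(\nu/\log n)$.

By Chebyshev's inequality, $\|\frac1n\sum_{i\in I_b}z_i-\bar z_b\|=o(R)$. So $F_i/\nu=\ip{z_i}{\bar z_{y_i}}/R^2+o(1)$ uniformly in $i$. The hypotheses of Theorem~\ref{thm:closed} thus hold with $\kappa=\kappa_0/2$ and some $\eta=o(1)$. The law of large numbers gives $q=q_*+o(1)$ and $|I_b|/n=\P(y=b)+o(1)$. This proves item 2.

For a fresh sample put $h_j=\frac1d\sum_iA_{ji}\ip{x_i}x$, so that $f(x;W^\infty)=\avg_{J_+}\phi(h_j)-\avg_{J_-}\phi(h_j)$. We have
\[
 \frac dnh_j=\Big\langle\frac1n\sum_iA_{ji}z_i,z\Big\rangle+\frac1n\sum_iA_{ji}\ip{\xi_i}z+\frac1n\Big\langle\sum_iA_{ji}x_i,\xi\Big\rangle.
\]
The bounded differences inequality gives $\max_j\|\sum_iA^1_{ji}z_i\|\le CR\sqrt{n\log(nm)}=o(nR)$. By \eqref{eq:A}, the first term is therefore $\ip{\bar z_b}z+o(R^2)$ for $j\in J_b$. The second term is at most $C\|\Xi z\|/\sqrt n\le CR$ in absolute value. Since $\|\sum_iA_{ji}x_i\|\le C\sqrt{nd}$, the third is at most $C\sqrt{(d/n)\log(nm)}$ in absolute value, for all $j$. Consequently,
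\[
 \tfrac dnh_j=\ip{\bar z_b}z+o(R^2)\qquad\text{uniformly over $b$ and }j\in J_b.
\]
This proves item 1.

If $\ip z{\bar z_y}<0$, then all neurons in $J_y$ are inactive on $x$, and $yf(x;W^\infty)\le0$. If $\E z=0$, then $\bar z_-=-\bar z_+$ and $\frac dnyf(x;W^\infty)=\ip z{\bar z_y}+o(R^2)$. Markov's inequality over the training set and the initialization now gives item 3. \qed

\section{Proof of Theorem~\ref{thm:xor}}\label{app:xor}

\paragraph{Nonzero means and subexponential width.}
Let $R=d^{1/3}$. We have $\ip z{\bar z_y}=\frac12R^2\zeta\,\E\zeta$ and $\ip z{\bar z_{-y}}=0$. Corollary~\ref{cor:latent} applies along every sequence with $d\ge n^7$. Its item 1 shows that the points with $\zeta\,\E\zeta>0$ are classified correctly with probability $1-o(1)$, and its item 3 gives the matching lower bound on the error. This proves item 1.

\paragraph{The limit in $d$.}
Fix $n$ and $m$. Condition on the labels, the amplitudes $\zeta_i$, and the matrix $g$ of Lemma~\ref{lem:init}, whose joint law does not depend on $d$. Rescale as in Appendix~\ref{app:latent} and put $\lambda=R^2/d=d^{-1/3}$. The noise contributes terms of order $d^{-1/2}=o(\lambda)$ to the entries of $E$. So, in probability as $d\to\infty$,
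\[
 \beta\to g,\qquad E/\lambda\to E^\circ,\qquad\text{where }E^\circ_{ik}=\zeta_i\zeta_k\one[y_i=y_k].
\]
For the same reason, for a fresh sample and bounded coefficients $A$, the pre-activations $h_j$ of Appendix~\ref{app:latent} satisfy
\begin{equation}\label{eq:test}
 h_j/\lambda=\zeta\sum_{k\in I_y}A_{jk}\zeta_k+o(1).
\end{equation}

Consider the exact cascade for $(E^\circ,g)$. For $j\in J_b$ put
\[
 \psi_j(u)=\sum_{k\in I_b}\zeta_k\frac{\chi_{jk}(u)}{p_k(u)}.
\]
The slope of $Y_{ji}$ is $\zeta_i\psi_j$.

In items 2 and 3, with probability tending to one as $n\to\infty$, the initialization is regular and each neuron starts with an active matched sample. The latter holds because $m2^{-|I_b|}\to0$ for $\vartheta<1/2$. The amplitudes have a density and there are finitely many patterns, so almost surely no $\psi_j$ ever vanishes. By the end of Appendix~\ref{app:stable}, $(E^\circ,g)$ is then generic almost surely. The tolerances of Theorem~\ref{thm:cascade} satisfy $\delta_0\to0$ and $\delta_1/\lambda\to0$. Proposition~\ref{prop:stable} and \eqref{eq:test} now give
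\begin{equation}\label{eq:xorf}
 yf(x;W^\infty)/\lambda\longrightarrow\avg_{j\in J_y}\phi\big(\zeta\psi_j(\infty)\big).
\end{equation}

\paragraph{A monotone quantity.}
Fix $b$. The sum $\sum_{j\in J_b}\psi_j=\frac m2\sum_{k\in I_b}\zeta_k$ is constant in $u$. We claim that $\sum_{j\in J_b}|\psi_j|$ is nondecreasing.

Suppose that a pair $(j_0,i)$ switches at a positive time, and let $\varsigma_j$ be the sign of $\psi_j$ just before that time. Let $N_k$ be the set of neurons in $J_b$ that are switched on for sample $k$. Both before and after the switch,
\[
 \sum_{j\in J_b}|\psi_j|\ge\sum_{j\in J_b}\varsigma_j\psi_j=\frac m2\sum_{k\in I_b}\avg_{j\in N_k}\zeta_k\varsigma_j,
\]
and equality holds before it. The switch only adds $j_0$ to $N_i$. Since $Y_{j_0i}$ reached zero from below, $\zeta_i\varsigma_{j_0}=|\zeta_i|$. This is the largest value that a term in the average over $N_i$ can take. So the right side does not decrease, which proves the claim.

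It follows that both $\sum_{j\in J_b}\psi_j^+$ and $\sum_{j\in J_b}(-\psi_j)^+$ are nondecreasing. If the numbers $\psi_j(0)$ take both signs within each $J_b$, then so do the numbers $\psi_j(\infty)$. The limit in \eqref{eq:xorf} is then positive for every $\zeta$ and $y$, and $\err(W^\infty)\to0$ as $d\to\infty$.

\paragraph{Both signs occur initially.}
In item 2, Hoeffding's inequality gives $p_k(0)=\frac12+O(\sqrt{\log n}/n)$ for all $k$, with probability $1-o(1)$. Hence
\[
 \psi_j(0)=\sum_{k\in I_b}\zeta_k+\sum_{k\in I_b}\zeta_k\sign(g_{jk})+O(\sqrt{\log n}).
\]
The first sum is $O(\sqrt n)$ in probability, because $\E\zeta=0$. Given the labels and amplitudes, the second sums are independent over $j$ and asymptotically Gaussian, with variance at least $|I_b|/4$. As $m\to\infty$, both signs occur with probability $1-o(1)$.

In item 3, fix a sign. With probability at least $2^{-(1-\pi)n/2-o(n)}$, the matched samples that initially activate a given neuron form a nonempty set on which every $\zeta_k$ has that sign. These events are independent over the neurons, given the labels and amplitudes. Since $\vartheta>(1-\pi)/2$, both signs again occur with probability $1-o(1)$. This proves items 2 and 3.

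\paragraph{Global optima.}
The neurons of a global optimum lie in the span of the inputs, so it has a coefficient matrix $A$, with $(h_{ji})=AG$. Lemma~\ref{lem:opt} and its proof give
\[
 \sum_{j,i}h_{ji}^2\le\frac{1+\eps}{1-\eps}\cdot\frac{mn}2,\qquad \avg_{j\in J_{y_i}}\phi(h_{ji})\ge1\quad\text{for all }i.
\]
When $\eps=0$, the equality case of Jensen's inequality shows that $A^0$ is the only matrix satisfying these constraints. By compactness, $A\to A^0$ as $d\to\infty$, uniformly over the global optima. By \eqref{eq:test}, all neurons in $J_y$ are then inactive, with probability tending to one, whenever $\zeta\sum_{k\in I_y}\zeta_k<0$. The sum is almost surely nonzero, so this event has test probability at least $\pi$. This proves item 4. \qed

\end{document}
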